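# A $k$-wise Major Order Theorem that solves almost all pairs in large uniformly random elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3-wise Major Order Theorem (3MOT) of Phung and Hamel is a polynomial-time test which guarantees that one alternative precedes another in all 3-wise Kemeny medians. We prove a Major Order Theorem for the $k$-wise Kemeny rule, for every fixed $k\ge2$. It holds for all elections with complete strict votes and can be checked in polynomial time. Its iterated form finds every pair found by Iterated 3MOT ($k=3$) or by the later $\alpha$MOT ($k=2$). For $m$ independent uniform votes over $n$ alternatives, one round leaves an expected proportion $O(\nu^{-1/(2k+4)}\log\nu)$ of the pairs unsolved, where $\nu=\min(n,m)$. In contrast, we show that Iterated 3MOT and $\alpha$MOT solve a vanishing expected proportion of the pairs when $n\to\infty$ and $m/\log n\to\infty$. As an application, for $n\ge3$ we lower the threshold of the 3-wise Extended Always theorem from $1-1/(n^2-3n+4)$ to $1-1/(2n-3)$, and we show that it cannot go below $1-1/n$.

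**Keywords.** Kemeny problem, set-wise Kemeny rule, Major Order Theorems, space reduction, random elections.

## 1 Introduction

An *election* consists of a set $C$ of $n$ alternatives and a profile $V$ of $m$ votes. Each vote is a *ranking*, that is, a strict total order of $C$, and $x>y$ means that $x$ comes before $y$. The $k$-wise Kendall-tau distance of Gilbert, Portoleau and Spanjaard [3] counts the sets of at most $k$ alternatives on which two rankings have different winners. A *$k$-wise median* minimizes the total distance to the votes. The case $k=2$ is Kemeny's rule.

Computing a median is NP-hard (see [3]), which motivates efficient tests that *solve* a pair $(x,y)$ by proving that $x>y$ in all medians. Milosz and Hamel [6] introduced the Major Order Theorems for $k=2$. Phung and Hamel [8] obtained the 3-wise versions, 3MOT and Iterated 3MOT. They later strengthened the 2-wise test to $\alpha$MOT [10] and adapted it to imposed constraints [11]. We know of no earlier strengthening of Iterated 3MOT and of no Major Order Theorem for $k\ge4$.

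Uniformly random votes are the hard benchmark of [8]. With $m=15$, the simulations there show that Iterated 3MOT solves about 47%, 31% and 22% of the pairs for $n=10$, $15$ and $20$. We prove that the expected proportion tends to $0$ when $n\to\infty$ and $m/\log n\to\infty$, and that the same is true of $\alpha$MOT (Theorem 22).

Our central result is a Major Order Theorem for every fixed $k\ge2$, called $k$MOT (Theorem 13), which removes this limitation. On every election, its iterated form contains Iterated 3MOT and $\alpha$MOT (Theorem 17). On uniform votes, the expected proportion of pairs solved by a single round is
$$1-O\big(\nu^{-1/(2k+4)}\log \nu\big),\qquad \nu=\min(n,m)$$
(Theorem 19). This tends to $1$ whenever $n$ and $m$ both grow, at any relative speed. Randomness only affects how many pairs are solved: each pair returned is correct for all medians of the given election. We also improve the 3-wise Extended Always theorem of [9, Theorem 21] (Theorem 16).

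**Table 1.** Comparison with earlier results.

| Criterion | Earlier results [8, 9, 10] | This paper |
|---|---|---|
| Major Order Theorem | $k=2,3$ | every fixed $k\ge2$ |
| Pairs accepted before transitive closure | major order only | minor order as well (Example 18) |
| Expected proportion solved on uniform votes, as $n\to\infty$ and $m/\log n\to\infty$ | tends to $0$ (Theorem 22) | tends to $1$ (Theorem 19) |
| 3-wise Always threshold, $n\ge3$ | $1-\frac1{n^2-3n+4}$ | $1-\frac1{2n-3}$ |

The earlier tests treat one pair at a time and assume that all other alternatives interfere with it as badly as possible. Our main observation is that, if a certain matrix has small spectral norm, a single ranking cannot interfere badly with many disjoint pairs at once. This confines each alternative to a computable window of positions.

Several ingredients come from earlier work. The comparison of a median with two modified rankings is the method of [6, 8], and giving them unequal weights is the idea of [10]. Windows around a reference ranking were used by Braverman and Mossel [1] in planted models. Karpinski and Schudy [5] obtained windows for instances of small optimal cost by comparing insertion costs in nearby rankings. Our windows need neither a planted order nor a small cost. For $k=2$, the separation of the margins into a Borda part and a residual appears in [4].

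## 2 Preliminaries

Throughout, $k\ge2$ is fixed and $n\ge k$. Constants in $O(\cdot)$ depend only on $k$.

### 2.1 The $k$-wise Kemeny rule

Let $\mathrm{top}_A(\pi)$ be the first element of $A\subset C$ in the ranking $\pi$. Let $w_A(a)$ be the number of votes $v$ with $\mathrm{top}_A(v)=a$. The $k$-wise medians, or simply *medians*, are the maximizers of
$$F(\pi)=\sum_{2\le |A|\le k} w_A(\mathrm{top}_A(\pi)).$$
For $a,b\in A$, put $q_A(a,b)=w_A(a)-w_A(b)$ if $|A|\le k$, and $q_A(a,b)=0$ otherwise. A set $U$ of ordered pairs is *valid* if $x>y$ in every median for all $(x,y)\in U$. Its transitive closure $\overline U$ is then valid too.

The *height* $h_\pi(a)\in\{1,\dots,n\}$ is the position of $a$ counted from the end of $\pi$. We write $B_j(\pi)=\{a: h_\pi(a)\le j\}$.

Let $\varphi(j)=\sum_{i=1}^{k-1}\binom ji$ and $\kappa=(k-1)^{k-1}$. Sending a $(k-1)$-tuple to its set of entries shows that $j^{k-1}/\kappa\le\varphi(j)\le j^{k-1}$. Since $\varphi(0)=0$ and the increments of $\varphi$ are nondecreasing,
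$$\varphi(j)-\varphi(j-d)\ \ge\ \max\big(\varphi(d),\ d\,j^{k-2}/\kappa\big)\qquad(1\le d\le j).\tag{2.1}$$

### 2.2 Insertion lemma

**Definition 1.** A *column* is a pair $\omega=(z,T)$ with $z\in T\subset C$ and $|T|\le k-1$. Let $\Omega$ be the set of columns, so that $|\Omega|=O(n^{k-1})$. Define the $C\times\Omega$ matrix $D$ by
$$D_{a,(z,T)}=q_{T\cup\{a\}}(a,z)\ \text{ if } a\notin T,\qquad D_{a,(z,T)}=0\ \text{ if } a\in T .$$
For a ranking $\pi$ and $1\le j\le n$, let
$$\Omega_j(\pi)=\{(z,T)\in\Omega:\ T\subset B_j(\pi),\ z=\mathrm{top}_T(\pi)\},\qquad G^\pi_a(j)=\sum_{\omega\in\Omega_j(\pi)}D_{a,\omega}.$$

The sets $\Omega_j(\pi)$ increase with $j$, and $|\Omega_j(\pi)|=\varphi(j)$.

**Lemma 2.** *If $\pi$ is a median, then $G_a^\pi(j)\le G^\pi_a(h_\pi(a))$ for all $a$ and $j$.*

*Proof.* Obtain $\pi_j$ from $\pi$ by moving $a$ so that the alternatives after it are exactly $B_j(\pi)\setminus\{a\}$. Sets avoiding $a$ keep their winner. For a nonempty $T\not\ni a$, the winner of $T\cup\{a\}$ in $\pi_j$ is $a$ if $T\subset B_j(\pi)$, and is $\mathrm{top}_T(\pi)$ otherwise. Hence $F(\pi_j)-G_a^\pi(j)$ does not depend on $j$. Since $\pi_j=\pi$ for $j=h_\pi(a)$, the claim follows. ∎

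### 2.3 The known Major Order Theorems

Let $n_{x_1\dots x_p}$ count the votes with $x_1>\dots>x_p$, and let $\delta_{xy}=n_{xy}-n_{yx}$. The order $x>y$ is *major* if $\delta_{xy}>0$ and *minor* if $\delta_{xy}<0$. For $k=3$, put
$$Q_{x,y,z}=q_{\{x,y,z\}}(x,y),\qquad S_{y,x,z,t}=Q_{y,z,t}-Q_{x,z,t},$$
$$P_{x,y,z}=\delta_{xz}+\delta_{zy}+Q_{x,y,z}+Q_{z,y,x}.$$
By [8, Definition 13, Lemmas 17 and 18], these are the quantities used there, and
$$\begin{aligned}P_{x,y,z}&=3n_{xzy}+n_{xyz}+n_{zxy}+n_{zyx}-4n_{yzx}-2n_{yxz}\ \ge\ n_{xy}-4n_{yx},\\ S_{y,x,z,t}&\le 2n_{yztx}+2n_{yzxt}+n_{ytzx}+n_{ytxz}\ \le\ 2n_{yx}.\end{aligned}\tag{2.2}$$
For a pair $(x,y)$ and a set $U$ of ordered pairs, let
$$Y(U)=\{z\ne x,y:\ (z,y)\notin U\},\qquad X(U)=\{z\in Y(U):\ (x,z)\notin U\}.$$

**Theorem 3 (Iterated 3MOT, [8, Theorem 25]).** *Let $k=3$ and $W_{-1}=\varnothing$. For $i\ge0$, let $W_i$ consist of the pairs $(x,y)$ such that, with $X=X(\overline W_{i-1})$ and $Y=Y(\overline W_{i-1})$,*

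*(i) $Q_{x,y,z}\ge0$ for all $z\in Y$;*

*(ii) $2\delta_{xy}>\sum_{z\in X}\max\big(0,\,-P_{x,y,z}+\sum_{t\in Y\setminus\{z\}}\max(0,S_{y,x,z,t})\big)$.*

*Then every $\overline W_i$ is valid.*

The test defining $W_0$ is 3MOT. We quote the next theorem without imposed constraints.

**Theorem 4 ($\alpha$MOT, [10, Theorem 1]).** *For $k=2$, the same holds when (i) and (ii) are replaced by the condition that, for some $\alpha\in[0,1]$,*
$$\delta_{xy}>\sum_{z\in X}\max\big(0,\ \alpha\delta_{yz}+(1-\alpha)\delta_{zx}\big).$$

## 3 Windows for the positions in a $k$-wise median

### 3.1 Certificates and their windows

Write $\|N\|$ and $\|N\|_F$ for the spectral and Frobenius norms of a real matrix, and put
$$\Lambda(N)=\sum_{\ell\ge0}\min\big(\|N\|,\ 2^{-\ell/2}\|N\|_F\big).$$

**Definition 5.** A *certificate* $(\rho,N,r,\gamma)$ consists of a ranking $\rho$, a real $C\times\Omega$ matrix $N$, an integer $1\le r\le n$ and a number $\gamma>0$ such that

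(C1) the matrix $M=D-N$ satisfies $M_{x,\omega}-M_{y,\omega}\ge\gamma$ for all $\omega$ whenever $h_\rho(x)\ge h_\rho(y)+r$;

(C2) $r\varphi(r)\gamma^2>16\Lambda(N)^2$.

Let $E_a(j)$ be the sum of the $18rj^{k-2}$ largest numbers among $|D_{a,\omega}|$, $\omega\in\Omega$, or of all of them if there are fewer. The *window* of $a$ is
$$I_a=\Big\{j\in\{1,\dots,n\}:\ G^\rho_a(j)+E_a(j)\ge\max_i\big(G^\rho_a(i)-E_a(i)\big)\Big\}.$$

Every election has the *trivial* certificates $(\rho,0,n,1)$. The windows depend on the certificate only through $\rho$ and $r$, and they can only shrink when $r$ decreases.

For $k=3$, the term $S_{y,x,z,t}$ equals $D_{y,\omega}-D_{x,\omega}$ with $\omega=(z,\{z,t\})$. Theorem 3 needs the positive parts of these terms to have a small sum. A certificate instead allows any error matrix $N$ for which $\Lambda(N)$ is small.

**Theorem 6.** *For every certificate, every median $\pi$ and every $a\in C$, we have $h_\pi(a)\in I_a$.*

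The proof takes three lemmas. The first adapts the classical dyadic argument of Rademacher and Menshov.

**Lemma 7.** *Let $\omega_1,\dots,\omega_K$ be distinct columns and let $\Sigma_a(p)=\sum_{i\le p}N_{a,\omega_i}$. For $1\le p_0\le K$,*
$$\sum_a\max_{p\le K}\Sigma_a(p)^2\le K\Lambda(N)^2,\qquad \sum_a\max_{p_0\le p\le K}\Big(\frac{\Sigma_a(p)}p\Big)^2\le\frac{4\Lambda(N)^2}{p_0}.$$

*Proof.* Let $i_0=\lfloor\log_2K\rfloor$. For $0\le i\le i_0$, the *blocks of level $i$* are the sets $J=\{u2^i+1,\dots,(u+1)2^i\}$, $u\in\mathbb Z$, contained in $\{1,\dots,K\}$. Let $\beta_{a,i}$ be the maximum of $|\sum_{p\in J}N_{a,\omega_p}|$ over these blocks. Then
$$\sum_a\beta_{a,i}^2\le\sum_J\sum_a\Big(\sum_{p\in J}N_{a,\omega_p}\Big)^2.$$
The right-hand side is at most $\sum_J|J|\,\|N\|^2\le K\|N\|^2$. By Cauchy–Schwarz, it is also at most $2^i\|N\|_F^2\le K2^{-(i_0-i)}\|N\|_F^2$.

An initial segment is a disjoint union of at most one block of each level, so $|\Sigma_a(p)|\le\sum_i\beta_{a,i}$. The triangle inequality in $\mathbb R^C$ gives the first bound.

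By that bound, the range $2^\ell p_0\le p<2^{\ell+1}p_0$ contributes at most $2^{\ell+1}p_0\Lambda(N)^2/(2^\ell p_0)^2$ to the second sum. Summing over $\ell\ge0$ gives the second bound. ∎

In the next two lemmas, $(\rho,N,r,\gamma)$ is a certificate and $\pi$ is a median.

**Lemma 8.** *For all $j$, we have $|B_j(\pi)\setminus B_j(\rho)|=|B_j(\rho)\setminus B_j(\pi)|<3r$.*

*Proof.* The two sets have the same size. Suppose that it is at least $3r$. In the first set, at most $r$ elements have $h_\pi>j-r$ and at most $r$ have $h_\rho\le j+r$. In the second, at most $r$ have $h_\pi<j+r$. We can therefore choose distinct $x_1,\dots,x_r,y_1,\dots,y_r$ with
$$h_\pi(x_i)\le j-r,\qquad h_\pi(y_i)\ge j+r,\qquad h_\rho(x_i)\ge h_\rho(y_i)+r.$$

List the columns $(z,T)$ of $\Omega_j(\pi)$ by decreasing $h_\pi(z)$, and list those of $\Omega_n(\pi)\setminus\Omega_j(\pi)$ by increasing $h_\pi(z)$. Let $\mu_a$ be the largest absolute value of the average of $N_{a,\omega}$ over an initial segment, of length at least $\varphi(r)$, of either list. Lemma 7 gives $\sum_a\mu_a^2\le8\Lambda(N)^2/\varphi(r)$.

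Fix $(x,y)=(x_i,y_i)$ and let $\mathcal E=\Omega_{h_\pi(y)}(\pi)\setminus\Omega_{h_\pi(x)}(\pi)$. By Lemma 2,
$$\sum_{\omega\in\mathcal E}D_{x,\omega}\le0\le\sum_{\omega\in\mathcal E}D_{y,\omega}.$$
By (2.1), $\mathcal E$ is the disjoint union of an initial segment of each list, both of length at least $\varphi(r)$. Averaging (C1) over $\mathcal E$ thus gives
$$\gamma\le\frac1{|\mathcal E|}\sum_{\omega\in\mathcal E}(N_{y,\omega}-N_{x,\omega})\le\mu_x+\mu_y .$$
Summing over the $r$ pairs and applying Cauchy–Schwarz, we obtain $r^2\gamma^2\le2r\cdot8\Lambda(N)^2/\varphi(r)$. This contradicts (C2). ∎

**Lemma 9.** *For all $a$ and $j$, we have $|G_a^\pi(j)-G_a^\rho(j)|\le E_a(j)$.*

*Proof.* We first count inversions, in the manner of Diaconis and Graham [2]. Let $x,y\in B_j(\pi)$ satisfy $h_\pi(x)<h_\pi(y)$ and $h_\rho(x)>h_\rho(y)$.

- If $h_\rho(x)>h_\pi(y)$, then $x\in B_i(\pi)\setminus B_i(\rho)$ for $i=h_\pi(y)$.
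- Otherwise, $y\in B_i(\rho)\setminus B_i(\pi)$ for $i=h_\rho(x)-1$.

By Lemma 8, each case accounts for at most $3rj$ inverted pairs.

Now let $(z,T)\in\Omega_j(\pi)\setminus\Omega_j(\rho)$. Either $T$ meets $B_j(\pi)\setminus B_j(\rho)$, or $k\ge3$ and $T$ contains an inverted pair. Among the subsets of $B_j(\pi)$ of size at most $k-1$, at most $j^{k-2}$ contain a given element, and at most $j^{k-3}$ contain a given pair. Hence $|\Omega_j(\pi)\setminus\Omega_j(\rho)|\le9rj^{k-2}$. Since $|\Omega_j(\pi)|=|\Omega_j(\rho)|$, their symmetric difference has at most $18rj^{k-2}$ columns, which proves the claim. ∎

*Proof of Theorem 6.* Let $j=h_\pi(a)$. For every $i$, Lemmas 9 and 2 give
$$G_a^\rho(j)+E_a(j)\ge G_a^\pi(j)\ge G_a^\pi(i)\ge G_a^\rho(i)-E_a(i).\qquad∎$$

### 3.2 Width of the windows

The next result is deterministic. It shows that a good certificate makes most windows narrow.

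**Theorem 10.** *Let $(\rho,N,r,\gamma)$ be a certificate, let $\tau\ge\gamma n/r$, and let $d$ be a positive integer with $d^2>160\kappa r^2\tau/\gamma$. Call $a$ heavy if*
$$\sum_\omega\max(0,|D_{a,\omega}|-\tau)>\tau rd^{k-2}.$$
*Then all but at most $r$ of the alternatives that are not heavy satisfy $I_a\subset[h_\rho(a)-3d,\ h_\rho(a)+3d]$.*

*Proof.* The hypotheses give $d^2>160rn$, and hence $d>7r$. Fix a median $\pi$. Call $a$ *noisy* if $|\sum_{\omega\in\Omega_j(\pi)}N_{a,\omega}|>\tau rd^{k-2}$ for some $j$. By Lemma 7 and (C2), the number of noisy alternatives is at most
$$\frac{\varphi(n)\Lambda(N)^2}{\tau^2r^2d^{2k-4}}\le\frac{n^{k-1}r^k\gamma^2}{\tau^2r^2(rn)^{k-2}}=\frac{n\gamma^2}{\tau^2}\le r.$$

Let $a$ be neither heavy nor noisy, and suppose that some $j\in I_a$ has $|j-h_\rho(a)|>3d$. Choose $d$ consecutive integers between $j$ and $h_\rho(a)$, all at distance more than $d$ from both, and call this set $J$. By Lemma 8, at most $6r$ of the $d$ alternatives with $h_\rho\in J$ have $h_\pi\notin J$. As $d>7r$, some $b$ that is not noisy has $h_\rho(b),h_\pi(b)\in J$. Put $i=h_\pi(b)$ and $H=\max(i,j)>d$.

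Lemma 2 gives $G_b^\pi(i)\ge G_b^\pi(j)$. Therefore
$$G_a^\pi(i)-G_a^\pi(j)\ \ge\ \operatorname{sgn}(i-j)\sum_{\omega\in\Omega_i(\pi)\triangle\Omega_j(\pi)}(D_{a,\omega}-D_{b,\omega}).$$
The difference $h_\rho(a)-h_\rho(b)$ has the sign of $i-j$ and absolute value more than $d$. Applying (C1) $\lfloor d/r\rfloor$ times gives $\operatorname{sgn}(i-j)(M_{a,\omega}-M_{b,\omega})\ge\gamma d/(2r)$ for every $\omega$. By (2.1), the sum has at least $dH^{k-2}/\kappa$ terms. Since neither $a$ nor $b$ is noisy,
$$G_a^\pi(i)-G_a^\pi(j)\ \ge\ \frac{\gamma d^2}{2\kappa r}H^{k-2}-4\tau rd^{k-2}\ >\ 76\,\tau rH^{k-2}.$$

On the other hand, $E_a(H)\le18\tau rH^{k-2}+\tau rd^{k-2}\le19\tau rH^{k-2}$ because $a$ is not heavy. From $j\in I_a$ and Lemma 9 we get
$$G_a^\pi(i)-G_a^\pi(j)\le2E_a(i)+2E_a(j)\le4E_a(H)\le76\,\tau rH^{k-2},$$
a contradiction. ∎

### 3.3 The Borda certificate

Let $\mathbf 1$ denote an all-ones vector and let $\Pi=\mathrm{Id}-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. Define
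$$s_a=\frac k{k-1}\binom n{k-1}^{-1}\sum_{v\in V}\binom{h_v(a)-1}{k-1},\qquad N=\Pi\,(D-s\mathbf 1^{\mathsf T}).\tag{3.1}$$
Let $\rho$ rank the alternatives by decreasing score $s_a$, with ties broken arbitrarily. For $1\le r<n$, put
$$\gamma(r)=\min\{s_x-s_y:\ h_\rho(x)\ge h_\rho(y)+r\}.$$
All rows of $D-N-s\mathbf 1^{\mathsf T}$ are equal. Hence $M_{x,\omega}-M_{y,\omega}=s_x-s_y$, and (C1) holds for every $\gamma\le\gamma(r)$.

**Definition 11.** Fix an estimate $\tilde\Lambda\in[\Lambda(N),2\Lambda(N)]$. The *Borda certificate* is $(\rho,N,r,\gamma(r))$ for the least $r<n$ with $r\varphi(r)\gamma(r)^2>16\tilde\Lambda^2$. If there is no such $r$, it is the trivial certificate $(\rho,0,n,1)$.

## 4 $k$-wise Major Order Theorem and applications

### 4.1 $k$-wise Major Order Theorem

**Definition 12.** Fix a certificate, a valid set $U$, distinct alternatives $x,y$ and $\alpha\in[0,1]$. For a column $(z,T)$ with $x,y\notin T$, let
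$$\begin{aligned}g(z,T)&=\alpha\big[q_{T\cup\{y\}}(z,y)+q_{T\cup\{x,y\}}(z,y)\big]+(1-\alpha)\big[q_{T\cup\{x\}}(x,z)+q_{T\cup\{x,y\}}(x,y)\big],\\ g'(z,T)&=q_{T\cup\{x,y\}}(x,y).\end{aligned}$$
For $z\in Y(U)$, let
$$b_z=g(z,\{z\})+\sum_T\min(0,g(z,T)),\qquad b'_z=g'(z,\{z\})+\sum_T\min(0,g'(z,T)),$$
where $T$ runs over the sets with $z\in T\subset Y(U)$ and $2\le|T|\le k-1$.

A partition $(L,Z,R)$ of $C\setminus\{x,y\}$, with empty parts allowed, is *admissible* if

(a) the arrangement $L>y>Z>x>R$ respects every pair of $U$ that contains exactly one of $x,y$;

(b) $|Z|<\max I_y-\min I_x$.

Condition (a) implies $Z\subset X(U)$ and $Z\cup R\subset Y(U)$.

**Theorem 13 ($k$MOT).** *With this notation, suppose that for some $\alpha\in[0,1]$, every admissible partition satisfies*
$$\delta_{xy}+\sum_{z\in Z}b_z+\sum_{z\in R}b'_z>0.\tag{4.1}$$
*Then $x>y$ in all $k$-wise medians.*

If $\max I_y\le\min I_x$, no partition is admissible and the hypothesis holds. For $k=3$ and $\alpha=\frac12$, the definitions read
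$$b'_z=Q_{x,y,z},\qquad 2b_z=P_{x,y,z}-\sum_{t\in Y(U)\setminus\{z\}}\max(0,S_{y,x,z,t}).\tag{4.2}$$

**Lemma 14.** *Computing the Borda certificate and testing $k$MOT on all pairs takes $O(n^km+n^{k+1}\log^2(nm))$ arithmetic operations. For $k=3$ and a fixed $\alpha$, it takes $O(n^3m+n^4)$.*

*Proof.* The numbers $w_A(a)$ cost $O(n^km)$ operations, and $NN^{\mathsf T}$ costs $O(n^{k+1})$. If $p\ge\log_2n$ is a power of two, then $(\operatorname{tr}((NN^{\mathsf T})^p))^{1/p}$ lies between $\|N\|^2$ and $2\|N\|^2$. Repeated squaring therefore gives $\tilde\Lambda$ in $O(n^3\log n)$ operations. Sorting the rows of $D$ by absolute value gives the windows in $O(n^k\log n)$.

Given $x,y,\alpha$, all the $b_z$ and $b'_z$ cost $O(n^{k-1})$. Condition (a) restricts each $z$ separately. Thus each $z$ has a cost inside $Z$ and a best cost outside $Z$, where a forbidden choice has infinite cost. To minimize the left side of (4.1), put the forced alternatives in $Z$, then add those with the largest positive savings while (b) allows it. This takes $O(n\log n)$ operations and also detects when no partition is admissible.

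As a function of $\alpha$, this minimum is a minimum of affine functions with integer coefficients bounded by some $H=O(mn^{k-1})$. The set of successful $\alpha$ is therefore empty or an interval of length at least $H^{-2}$. After an unsuccessful trial, the slope of a minimizing affine function tells us which side to discard. Bisection needs $O(\log(nm))$ trials. ∎

The following identity extends [8, Lemma 19].

**Lemma 15.** *Consider the rankings $\pi\colon L>y>Z>x>R$, $\sigma_1\colon L>Z>x>y>R$ and $\sigma_2\colon L>x>y>Z>R$. Then*
$$\alpha F(\sigma_1)+(1-\alpha)F(\sigma_2)-F(\pi)=\delta_{xy}+\sum_{\substack{(z,T)\\ z\in Z}}g(z,T)+\sum_{\substack{(z,T)\\ z\in R}}g'(z,T),$$
*where the sums run over the columns of $\Omega_n(\pi)$ with $T\subset Z\cup R$.*

*Proof.* A set $A$ has the same winner in the three rankings if it meets $L$ or avoids $\{x,y\}$. The set $\{x,y\}$ contributes $\delta_{xy}$. For any other $A$ with $2\le|A|\le k$, let $T=A\setminus\{x,y\}$ and $z=\mathrm{top}_T(\pi)$.

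If $z\in R$, the winner changes only when $A=T\cup\{x,y\}$, and it then changes from $y$ to $x$ in both $\sigma_1$ and $\sigma_2$. If $z\in Z$, the winners in $(\pi,\sigma_1,\sigma_2)$ are $(z,z,x)$ for $T\cup\{x\}$, $(y,z,y)$ for $T\cup\{y\}$, and $(y,z,x)$ for $T\cup\{x,y\}$. Adding these contributions gives the identity. ∎

*Proof of Theorem 13.* Suppose that $\pi\colon L>y>Z>x>R$ is a median. Condition (a) holds because $U$ is valid. Condition (b) holds by Theorem 6, since $|Z|+1=h_\pi(y)-h_\pi(x)$. So (4.1) applies to $(L,Z,R)$.

For each $z\in Z\cup R$, the column $(z,\{z\})$ occurs in Lemma 15, and every column occurring there has $T\subset Y(U)$. The right side of that identity is thus at least the left side of (4.1), which is positive. Hence $F(\sigma_1)>F(\pi)$ or $F(\sigma_2)>F(\pi)$, a contradiction. ∎

### 4.2 Application to the 3-wise Extended Always theorem

By [9, Theorem 21], $x>y$ in all 3-wise medians if $n_{yx}<m/(n^2-3n+4)$. The tolerable proportion of dissenting votes is in fact of order $1/n$.

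**Theorem 16.** *Let $n\ge3$. If $n_{yx}<m/(2n-3)$, then $x>y$ in all 3-wise medians. Conversely, for every rational $\eta\in(1/n,1)$, some election over $n$ alternatives has $n_{yx}=\eta m$ and $y>x$ in all 3-wise medians.*

*Proof.* The hypothesis means that $n_{xy}>(2n-4)n_{yx}$. Apply Theorem 13 with $U=\varnothing$ and $\alpha=\frac12$. By (4.2) and (2.2),
$$b'_z\ge-n_{yx},\qquad 2b_z\ge n_{xy}-4n_{yx}-2(n-3)n_{yx}\ge-2n_{yx}.$$
The left side of (4.1) is therefore at least $n_{xy}-(n-1)n_{yx}>0$.

For the converse, fix an order on $Z=C\setminus\{x,y\}$. Take $p$ copies each of $v_1\colon x>y>Z$ and $v_2\colon Z>x>y$, and $p'$ copies of $v_3\colon y>Z>x$, where $p'/(2p+p')=\eta$. Then $2p<(n-1)p'$. Counting sets gives
$$d^3_{KT}(v_3,v_1)=d^3_{KT}(v_3,v_2)=\binom n2,\qquad d^3_{KT}(v_1,v_2)=2\binom n2-n,$$
where $d^3_{KT}$ is the 3-wise distance. So the total distance from $v_3$ to the votes is $2p\binom n2$.

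Let $\sigma$ be a ranking with $x>y$. It disagrees with $v_3$ on the $n-1$ sets of size at most $3$ containing $x$ and $y$. For each of the $\binom{n-1}2$ sets $T\subset Z$ of size $1$ or $2$, it also disagrees with $v_3$ on $T\cup\{x\}$ or on $T\cup\{y\}$. Thus $d^3_{KT}(\sigma,v_3)\ge\binom n2$. By the triangle inequality, its total distance to the votes is at least
$$2p\binom n2-pn+p'\binom n2>2p\binom n2,$$
so $\sigma$ is not a median. ∎

## 5 Iterated $k$-wise Major Order Theorem

**Theorem 17 (Iterated $k$MOT).** *Fix any certificate and let $U_{-1}=\varnothing$. For $i\ge0$, obtain $U_i$ by adding to $U_{i-1}$ all pairs that satisfy Theorem 13 with $U=U_{i-1}$ and taking the transitive closure. Then every $U_i$ is valid. Moreover, $\overline W_i\subset U_i$ for all $i$, where $W_i$ is given by Theorem 3 if $k=3$ and by Theorem 4 if $k=2$. For $k=3$, the value $\alpha=\frac12$ suffices for this inclusion.*

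*Proof.* Validity follows by induction from Theorem 13. Assume that $\overline W_{i-1}\subset U_{i-1}$ and let $(x,y)\in W_i$. With $X,Y$ as in Theorem 3, we have $Y(U_{i-1})\subset Y$, and every admissible partition has $Z\subset X$ and $R\subset Y$.

If $k=3$, take $\alpha=\frac12$. By (4.2), condition (i) gives $b'_z\ge0$ on $R$, and condition (ii) gives $\delta_{xy}+\sum_{z\in Z}b_z>0$.

If $k=2$, then $b'_z=0$ and $b_z=-\alpha\delta_{yz}-(1-\alpha)\delta_{zx}$, so the condition of Theorem 4 implies (4.1).

In both cases $(x,y)\in U_i$. As $U_i$ is transitive, it contains $\overline W_i$. ∎

**Example 18.** Up to renaming, the profile of [8, Example 11] is
$$1>2>3>4\ \ (5\text{ votes}),\qquad 4>2>3>1\ \ (2\text{ votes}),$$
$$3>4>2>1\ \ (2\text{ votes}),\qquad 2>3>4>1\ \ (2\text{ votes}).$$
As noted in [8], 3MOT solves $(2,3)$ and $(3,4)$. Since $\delta_{1j}=-1$ for $j=2,3,4$, Iterated 3MOT never finds a pair $(1,j)$.

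Apply Theorem 13 with $k=3$, $U=U_0$, $(x,y)=(1,2)$ and $\alpha=0$. Condition (a) excludes $3$ and $4$ from $L$. We compute $b_3=0$, $b'_3=1$, $b_4=2$ and $b'_4=3$. The left side of (4.1) is thus at least $-1+0+2>0$. Iterated $k$MOT therefore determines the median $1>2>3>4$ completely, whereas Iterated 3MOT solves three of the six pairs.

## 6 Major Order Theorems on uniform data

In this section, the $m\ge2$ votes are independent uniform rankings and $\nu=\min(n,m)$. We generate them from independent uniform *utilities* $u_{a,v}\in[0,1]$, the vote $v$ ranking the alternatives by decreasing utility. Proportions are taken out of the $\binom n2$ pairs.

### 6.1 $k$MOT solves almost all pairs

**Theorem 19.** *Fix $k\ge2$. On uniform votes, one round of $k$MOT with the Borda certificate, $U=\varnothing$ and any $\alpha$ leaves an expected proportion $O(\nu^{-1/(2k+4)}\log\nu)$ of the pairs unsolved.*

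We need to know that the matrix $N$ of (3.1) is small and that the scores are spread out. In all proofs of this subsection, we may assume that $\nu$ is large.

We use the matrix Bernstein inequality with intrinsic dimension [12, Theorem 7.3.1], based on work of Minsker [7]. Let $N^1,\dots,N^m$ be independent centered matrices with $\|N^v\|\le\lambda$. Let $V_1\succeq\sum_v\mathbb E\,N^v(N^v)^{\mathsf T}$ and $V_2\succeq\sum_v\mathbb E\,(N^v)^{\mathsf T}N^v$, and put $\sigma^2=\max(\|V_1\|,\|V_2\|)$. Then for $t\ge\sigma+\lambda/3$,
$$\mathbb P\Big(\Big\|\sum_vN^v\Big\|\ge t\Big)\le4\,\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{\sigma^2}\exp\Big(\frac{-t^2/2}{\sigma^2+\lambda t/3}\Big).\tag{6.1}$$

**Lemma 20.** *With probability $1-O(1/\nu)$, we have $\Lambda(N)^2=O(mn^k\nu^{-1}\log^4\nu)$.*

*Proof.* Let $D^v,s^v,N^v$ be defined from the single vote $v$, so that $N=\sum_vN^v$. Since $\mathbb ED^v=0$ and $\mathbb Es^v$ is a constant vector, $\mathbb EN^v=0$. The entries of $D^v-s^v\mathbf 1^{\mathsf T}$ are at most $3$ in absolute value. Hence $\|N^v\|_F^2\le\lambda^2:=9n|\Omega|=O(n^k)$.

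The matrix $\mathbb E\,N^v(N^v)^{\mathsf T}$ is invariant under relabeling the alternatives and annihilates $\mathbf 1$. It is therefore a multiple of $\Pi$, and its norm is at most $\lambda^2/(n-1)=O(n^{k-1})$.

We claim that $\mathbb E\,(N^v)^{\mathsf T}N^v$ also has norm $O(n^{k-1})$. Call a column *full* if $|T|=k-1$ and *short* otherwise. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks, so we treat the two kinds separately. There are $O(n^{k-2})$ short columns, so their block has trace $O(n^{k-1})$.

Let $D'$ be the restriction of $D^v$ to the $(k-1)\binom n{k-1}$ full columns. Its row $a$ has sum
$$k\binom{h_v(a)-1}{k-1}-\binom{n-1}{k-1}.$$
The mean of this row is thus $s^v_a$ minus a constant independent of $a$. Consequently the full part of $N^v$ equals $\Pi D'\Pi'$, where $\Pi'$ is the centering projection on the full columns. The corresponding block is at most $\Pi'\Gamma\Pi'$ in the semidefinite order, where $\Gamma=\mathbb E\,D'^{\mathsf T}D'$.

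The entries of $\Gamma$ are at most $n$ in absolute value. By symmetry, they take a common value $\eta$ on pairs of columns with disjoint sets $T$. So each row of the symmetric matrix $\Gamma-\eta\mathbf 1\mathbf 1^{\mathsf T}$ has $O(n^{k-2})$ nonzero entries, each at most $2n$ in absolute value, and its norm is $O(n^{k-1})$. As $\Pi'\mathbf 1=0$, the claim follows.

Let $e$ be a unit vector of $\mathbb R^C$, and apply (6.1) with
$$V_1=m\,\mathbb E\,N^v(N^v)^{\mathsf T}+\lambda^2ee^{\mathsf T},\qquad V_2=m\,\mathbb E\,(N^v)^{\mathsf T}N^v.$$
Then $\lambda^2\le\sigma^2=O(n^k+mn^{k-1})=O(mn^k/\nu)$, and
$$\frac{\operatorname{tr}V_1+\operatorname{tr}V_2}{\sigma^2}\le\min(2m+1,\ n+|\Omega|)=O(\nu^k).$$
For $t=(k+1)\sigma\ln\nu$ and large $\nu$, the exponential in (6.1) is at most $\nu^{-k-1}$. Thus $\|N\|=O(\sqrt{mn^k/\nu}\,\log\nu)$ with probability $1-O(1/\nu)$.

Also $\mathbb E\|N\|_F^2\le m\lambda^2$, so $\|N\|_F^2\le\nu mn^k$ with probability $1-O(1/\nu)$. In the series defining $\Lambda(N)$, bound the first $\lceil2\log_2\nu\rceil$ terms by $\|N\|$. The remaining terms sum to $O(\|N\|_F/\nu)$, and the lemma follows. ∎

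**Lemma 21.** *There is $c\in(0,1)$, depending only on $k$, such that for $\nu^{-1/4}\le\varepsilon\le\frac12$ we have $\gamma(\lceil\varepsilon n\rceil)\ge c\varepsilon\sqrt m$ with probability $1-O(\nu^{-1/4})$.*

*Proof.* Put $\ell=c\varepsilon\sqrt m$ and $s_a^*=\frac k{k-1}\sum_vu_{a,v}^{k-1}$. The $s_a^*$ are independent and identically distributed. By the Berry–Esseen theorem, their distribution function is within $O(m^{-1/2})\le\varepsilon/16$ of a normal one with variance of order $m$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical distribution function is within a further $\varepsilon/16$, except with probability at most $2\exp(-n\varepsilon^2/128)=O(\nu^{-1/4})$. If $c$ is small enough, every closed interval of length $3\ell$ then contains at most $\varepsilon n/2$ of the $s_a^*$.

Given $u_{a,v}$, the variable $h_v(a)-1$ is binomial with parameters $n-1$ and $u_{a,v}$. Moreover,
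$$\binom{h-1}{k-1}\Big/\binom n{k-1}=(h/n)^{k-1}+O(1/n)\qquad(1\le h\le n).$$
So each vote contributes to $s_a-s_a^*$ a term of mean square $O(1/n)$. It follows that $s_a-s_a^*$ has variance $O(m/n)$. Its mean $\beta$ does not depend on $a$.

By Chebyshev's inequality, the expected number of $a$ with $|s_a-s_a^*-\beta|>\ell$ is $O(\varepsilon^{-2})$. This number exceeds $\varepsilon n/2$ with probability $O(1/(n\varepsilon^3))=O(\nu^{-1/4})$.

Outside the two exceptional events, every closed interval of length $\ell$ contains at most $\varepsilon n$ of the scores $s_a$. If $h_\rho(x)\ge h_\rho(y)+\lceil\varepsilon n\rceil$, then $[s_y,s_x]$ contains more than $\varepsilon n$ scores, so $s_x-s_y>\ell$. ∎

*Proof of Theorem 19.* Set
$$\varepsilon=\nu^{-1/(k+2)}(\ln\nu)^{5/4},\qquad\theta=\nu^{-1/(2k+4)}\ln\nu,$$
$$r=\lceil\varepsilon n\rceil,\qquad d=\lceil\theta n\rceil,\qquad\gamma=c\varepsilon\sqrt m,\qquad\tau=\sqrt{2m\ln\nu}.$$
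The conclusions of Lemmas 20 and 21 both hold except with probability $O(\nu^{-1/4})=O(\theta)$. When they hold, $\gamma\le\gamma(r)$ and, for large $\nu$,
$$r\varphi(r)\gamma^2\ \ge\ \frac{c^2}\kappa\,\varepsilon^{k+2}mn^k\ \ge\ \frac{c^2}\kappa\,\frac{mn^k\ln^5\nu}\nu\ >\ 64\Lambda(N)^2\ \ge\ 16\tilde\Lambda^2 .$$
So $(\rho,N,r,\gamma)$ is a certificate, and the Borda certificate uses an integer at most $r$. The Borda windows are therefore contained in those of $(\rho,N,r,\gamma)$.

We have $\tau\ge\gamma n/r$ and $r^2\tau/\gamma=O(\varepsilon n^2\sqrt{\ln\nu})=o(d^2)$, so Theorem 10 applies. If $x$ and $y$ satisfy its conclusion and $h_\rho(x)\ge h_\rho(y)+6d$, then $\max I_y\le\min I_x$, and $k$MOT solves $(x,y)$. The number of unsolved pairs is thus at most $n(6d+r+\chi)$, where $\chi$ is the number of heavy alternatives.

It remains to bound $\mathbb E\chi$. Each $D_{a,\omega}$ is a sum of $m$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives
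$$\mathbb E\max(0,|D_{a,\omega}|-\tau)\le\int_\tau^\infty2\exp\Big(-\frac{t^2}{2m}\Big)dt\le\frac{2m}{\tau\nu}\le\frac\tau\nu .$$
By Markov's inequality, $a$ is heavy with probability at most
$$\frac{|\Omega|}{\nu rd^{k-2}}=O\Big(\frac1{\nu\varepsilon^{k-1}}\Big)=O(\varepsilon^3).$$
As $\varepsilon\le\theta$, the expected number of unsolved pairs is $O(\theta n^2)$. ∎

### 6.2 The earlier Major Order Theorems solve almost no pairs

**Theorem 22.** *On uniform votes, if $n\to\infty$ and $m/\log n\to\infty$, the expected proportion of pairs in $\bigcup_i\overline W_i$ tends to $0$. This holds both for Iterated 3MOT and for $\alpha$MOT.*

*Proof.* Let $k=3$ or $k=2$ accordingly, and fix $K>0$. Put
$$\zeta_a=m^{-1/2}\sum_v\Big(u_{a,v}^{k-1}-\frac1k\Big).$$
Call $a$ *high* if $\zeta_a>K$, *low* if $\zeta_a<-K$, and *central* otherwise. Let
$$\mathcal I=\{(x,y):\ x\text{ is high or }y\text{ is low}\}.$$
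This relation is transitive, because no alternative is both high and low.

We show that with probability $1-o(1)$, all $\overline W_i$ lie in $\mathcal I$. This suffices: by Chebyshev's inequality, an alternative fails to be central with probability at most $K^{-2}$. The expected proportion of solved pairs is then at most $2K^{-2}+o(1)$, and $K$ is arbitrary.

Note that if $\overline W_{i-1}\subset\mathcal I$ and $(x,y)\notin\mathcal I$, then $X$ and $Y$ contain all central alternatives other than $x,y$. By induction, it is enough to prove that, with probability $1-o(1)$, every pair outside $\mathcal I$ fails the test whenever $X$ and $Y$ have this property. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $|\delta_{xy}|$, and all $|P_{x,y,z}|$ if $k=3$, are $O(\sqrt{m\log n})$.

*The case $k=3$.* Condition on the utilities of $x$ and $y$, and let $z,t$ be two other alternatives. The vote $v$ contributes $\frac32(u_{x,v}^2-\frac13)$ to the conditional mean of $Q_{x,z,t}$, and similarly for $y$. So $m^{-1/2}S_{y,x,z,t}$ has conditional mean $\frac32(\zeta_y-\zeta_x)$, which is at least $-3K$ when $(x,y)\notin\mathcal I$.

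The conditional covariance matrix of $(m^{-1/2}S_{y,x,z,t},\zeta_z,\zeta_t)$ is an average of $m$ bounded, independent, identically distributed matrices. Their mean is positive definite. To see this, let $S^v$ be the contribution of one vote to $S_{y,x,z,t}$, and suppose that $\lambda_1S^v+\lambda_2u_{z,v}^2+\lambda_3u_{t,v}^2$ is almost surely constant given $u_{x,v},u_{y,v}$. Since $S^v$ takes finitely many values, $\lambda_2=\lambda_3=0$. Since $S^v$ vanishes when $z,t$ come after both $x$ and $y$, but not when they lie between them, $\lambda_1=0$.

As $m/\log n\to\infty$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, these covariance matrices are within $o(1)$ of their mean for all pairs $(x,y)$. Along any sequence of such conditionings, the Lindeberg–Feller theorem shows that the centered vector converges to the same nondegenerate Gaussian law. That law gives positive mass to $(3K+1,\infty)\times(-K,K)^2$.

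Hence there is $c_K>0$ with the following property for large $n$. Under every such conditioning with $(x,y)\notin\mathcal I$, the event
$$z\text{ and }t\text{ are central and }\ S_{y,x,z,t}\ge\sqrt m$$
has probability at least $2c_K$.

Changing the utilities of one alternative other than $x,y$ changes the number of such ordered pairs $(z,t)$ by at most $2n$. By McDiarmid's inequality, there are at least $c_Kn^2$ of them, except with probability exponentially small in $n$. Take a union bound over $(x,y)$. For every pair outside $\mathcal I$, the right side of Theorem 3(ii) is then at least
$$c_Kn^2\sqrt m-O\big(n\sqrt{m\log n}\big)>2\delta_{xy},$$
and the test fails.

*The case $k=2$.* Use the vector $(m^{-1/2}\delta_{yz},m^{-1/2}\delta_{zx},\zeta_z)$. Its first two coordinates have conditional means $2\zeta_y$ and $-2\zeta_x$, both at least $-2K$ outside $\mathcal I$. As functions of $u_{z,v}$, the contributions of one vote are two step functions with distinct jump points and a nonconstant affine function. The mean covariance matrix is therefore again positive definite.

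The same argument gives, for some $c_K>0$ and all $(x,y)\notin\mathcal I$, at least $c_Kn$ central alternatives $z$ with $\delta_{yz},\delta_{zx}\ge\sqrt m$. For every $\alpha$, the right side in Theorem 4 is then at least $c_Kn\sqrt m>\delta_{xy}$, and the test fails. ∎

## 7 Concluding remarks

Theorems 13, 16 and 17 apply to elections of any size, and Example 18 shows a gain with four alternatives. Theorem 19 is asymptotic. Its constants are large, and we have run no simulations, so we do not claim that the windows help at the sizes tested in [8]. We also do not claim that the exponent $1/(2k+4)$ is optimal.

Two questions remain open. The first is how many pairs can be solved in polynomial time when $m$ is a small constant and $n\to\infty$. The second is the exact threshold in Theorem 16, which lies between $1-1/n$ and $1-1/(2n-3)$.
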